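# The cost of going beyond median centering of maximum likelihood estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Median bias reduction makes the normal approximation for an estimator accurate to third order at one point, the centre. We find what must be paid for more. Consider a random sample of size $n$ from a smooth parametric model, with a scalar parameter of interest whose maximum likelihood estimator has asymptotic skewness $\gamma n^{-1/2}$. Excess mean squared error is measured in observations, to leading order and in the worst case over a small neighbourhood of the parameter. Third-order centering in both mean and median, uniformly on that neighbourhood, costs $0.821|\gamma|n^{1/2}$ observations. Third-order symmetry costs $|\gamma|(2n\log n)^{1/2}$. Third-order normality, with a variance inflation whose leading term is continuous in the parameter, costs $1.733|\gamma|^{2/3}n^{2/3}$. These lower bounds hold for arbitrary estimators, with nuisance parameters and also for discrete data. When the maximum likelihood estimator has Edgeworth expansions of all orders, we construct estimators showing that the three constants are sharp.

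*Some key words:* Bernstein's inequality; Bias reduction; Deficiency; Edgeworth expansion; Hankel determinant; Median unbiasedness; Skewness.

## 1 Introduction

To first order, the maximum likelihood estimator in a regular model is normal and centred at the true parameter value. Its mean and median then agree, and errors of opposite sign are equally likely. At the next order all these properties generally fail, and corrections of the estimator are designed to restore one of them.

Firth (1993) removed the leading term of the mean bias by adjusting the score. Kenne Pagui, Salvan & Sartori (2017) found another adjustment for which, in continuous models, the probability of underestimation is $1/2+O(n^{-3/2})$. Later work has kept the two aims apart. Kosmidis, Kenne Pagui & Sartori (2020) use the mean adjustment for some components and the median adjustment for others. Benussi, Kosmidis, Salvan & Sartori (2026) give an explicit third-order median correction for any smooth scalar function of the parameter, and report that it can increase mean bias. All these methods shift the estimator by $O(n^{-1})$ and leave its leading skewness unchanged. Skewness can be removed from a pivot (Barndorff-Nielsen, 1986; Hall, 1992), or in one-parameter models by changing the estimand (Hougaard, 1982). Neither device removes it from the estimator of a given parameter.

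We ask how far third-order median centering can be strengthened when every estimator is allowed. Three requirements are considered: centering in mean as well as in median, symmetry about the true value, and normality. Each can be met in continuous models without loss of first-order efficiency. Unless the skewness vanishes, however, the number of observations lost is of order $n^{1/2}$, $(n\log n)^{1/2}$ and $n^{2/3}$, respectively. Under the conditions of §2.2, and with the normal variance specified as in §4.2, we obtain the sharp constant in each case, at third order and at every higher order of accuracy.

The classical higher-order theory of Pfanzagl & Wefelmeyer (1978) concerns estimators with stochastic expansions, and does not cover those needed here. Our lower bounds follow the idea, due at first order to Hájek (1970), that a competitor behaves like an efficient estimator plus noise. We make this precise through posterior expansions (Johnson, 1970); a Bayesian route to higher-order bounds was also taken by Bickel, Götze & van Zwet (1985). The constants then come from three extremal problems for the noise. The second is solved by Bernstein's inequality, and the third is a finite-order version of the theorem of Marcinkiewicz (1939). Proofs are in the Appendix.

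## 2 Skewness and deficiency for a scalar parameter of interest

### 2.1 One-parameter models

Let $y_1,\ldots,y_n$ be a random sample from a density $p(y;\theta)$, with log likelihood $\ell(\theta)$ and score $U(\theta)$. Expected quantities refer to a single observation. Thus $i$ is Fisher information, $\nu_{\theta,\theta,\theta}$ is the third moment of the score, and $\nu_{\theta,\theta\theta}$ is the expected product of the score and its derivative. The mean and median modified scores are
$$
U^*=U+\frac{\nu_{\theta,\theta,\theta}+\nu_{\theta,\theta\theta}}{2i},\qquad \tilde U=U+\frac{\nu_{\theta,\theta,\theta}}{6i}.
$$
Hence $\tilde U-U^*=\gamma i^{1/2}/6$, where $\gamma=-(2\nu_{\theta,\theta,\theta}+3\nu_{\theta,\theta\theta})/i^{3/2}$. The two modifications agree exactly when $\gamma=0$, and $\gamma n^{-1/2}$ is the asymptotic skewness of the maximum likelihood estimator $\hat\theta$. The same quantity governs all the bounds below.

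### 2.2 Models with nuisance parameters

Let $\theta=(\psi,\lambda)$ range over an open set $\Theta\subseteq\mathbb R^p$, with $\psi$ scalar and $\lambda$ possibly absent. Indices $r,s,t$ denote derivatives of the log density and are summed when repeated. Commas separate the factors in an expected product, and $i^{rs}$ is an entry of $i^{-1}$. Define
$$
\sigma^2=i^{\psi\psi},\qquad \kappa=-(2\nu_{r,s,t}+3\nu_{r,st})\,i^{r\psi}i^{s\psi}i^{t\psi},\qquad \gamma=\kappa/\sigma^3. \tag{1}
$$

An estimator $T=T_n$ of $\psi$ is any real-valued statistic, possibly randomized. We write
$$
X=n^{1/2}(T-\psi),\qquad Z=X/\sigma(\theta),\qquad d_n(\theta)=n\{E_\theta(Z^2)-1\}.
$$
When $d_n=o(n)$, the mean squared error of $T$ equals the information bound for about $n-d_n$ observations. Following Hodges & Lehmann (1970), we call $d_n$ the deficiency.

The first condition is assumed throughout, and is the only one needed for the lower bounds. Smooth means infinitely differentiable.

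**Condition 1.** The densities are positive on a common support and smooth in $\theta$. Every parameter value has a neighbourhood $B$ such that
$$
\sup_{\theta\in B}E_\theta\Big\{\sup_{\theta'\in B}|\partial^\alpha\log p(Y;\theta')|^k\Big\}<\infty
$$
for all $k$ and all derivatives $\partial^\alpha$ of positive order. Expected products of log likelihood derivatives are smooth, differentiation under the integral sign is valid, and $i(\theta)$ is positive definite.

The constructions are for the continuous case, in the following sense. Fix compact sets $\Theta_0,\Theta_1\subset\Theta$, with $\Theta_0$ in the interior of $\Theta_1$. Let $\phi_p(\cdot\,;\Sigma)$ be the $N_p(0,\Sigma)$ density, and let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Condition 2.** A version $\hat\theta$ of the maximum likelihood estimator takes values in $\Theta_1$ and satisfies, for every $K$,
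$$
\mathrm P_\theta\{n^{1/2}(\hat\theta-\theta)\in R\}=\int_R\phi_p(u;i^{-1})\Big\{1+\sum_{j=1}^Kn^{-j/2}P_j(u;\theta)\Big\}du+o(n^{-K/2}), \tag{2}
$$
uniformly in $\theta\in\Theta_0$ and in rectangles $R$. The terms have the usual Edgeworth form. That is, $P_j$ is a polynomial of degree at most $3j$ with coefficients smooth on $\Theta$. The $u_1$ marginal of $\phi_pP_j$ has Fourier transform $e^{-\sigma^2t^2/2}p_j(\mathrm it)$, where $p_j(0)=0$, the coefficient of $s^{3j}$ in $p_j(s)$ is $(\kappa/6)^j/j!$, and $p_1(s)=b(\theta)s+\kappa s^3/6$.

Expansions of this kind are established under Cramér-type conditions by Bhattacharya & Ghosh (1978). They hold, for instance, in normal and gamma models.

## 3 Joint mean and median centering

Define
$$
H(x)=\int_0^x(1-e^{-z^2/2})\,dz,\qquad C_*=\min_{x>0}\frac{x^2}{H(x)}\approx4.927.
$$
The minimum is attained at $x_*\approx2.28$. Mean bias, median bias and deficiency obey a single inequality.

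*For every sequence of estimators, every $\theta_0\in\Theta$ and every neighbourhood $B$ of $\theta_0$,*
$$
\liminf_{n\to\infty}\ \sup_{\theta\in B}\Big[\frac{d_n(\theta)}{n^{1/2}}+C_*n^{1/2}\Big\{|E_\theta Z|+(2\pi)^{1/2}\big|\mathrm P_\theta(Z\le0)-\tfrac12\big|\Big\}\Big]\ \ge\ \frac{C_*}{6}|\gamma(\theta_0)|. \tag{3}
$$

The bracket is taken to be infinite when $d_n$ is. In particular, an estimator with mean bias $o(n^{-1})$ and median bias $o(n^{-1/2})$, uniformly on $B$, loses asymptotically at least $0.821|\gamma(\theta_0)|n^{1/2}$ observations somewhere in $B$. The same price buys any higher order of accuracy.

*Under Condition 2, for all $\delta>0$ and $K$ there is a sequence of estimators such that, uniformly on $\Theta_0$ and for large $n$,*
$$
E_\theta Z=O(n^{-K}),\qquad \mathrm P_\theta(Z\le0)=\tfrac12+O(n^{-K}),\qquad d_n(\theta)\le\Big\{\frac{C_*}{6}|\gamma(\theta)|+\delta\Big\}n^{1/2}. \tag{4}
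$$

The construction moves $\hat\psi$ by about $2.28$ standard errors, against the direction of its skewness, with probability of order $n^{-1/2}$. Such a move changes the mean more than the median.

The explicit mean and median corrections subtract from $\hat\psi$ the values at $\hat\theta$ of $b/n$ and $\{b-\kappa/(6\sigma^2)\}/n$. Under Condition 2 both have $d_n=O(1)$, and for both the bracket in (3) tends to $C_*|\gamma(\theta)|/6$. Mean bias reduction, median bias reduction and (4) are therefore the three extreme ways of meeting (3).

**Example 1.** Normal distribution. For the variance, with the mean known or unknown, $\gamma=8^{1/2}$. An estimator that is unbiased in both mean and median has a variance exceeding the information bound by a factor of at least $1+\{2.32+o(1)\}n^{-1/2}$, somewhere in every neighbourhood. Either property alone can be had with a factor $1+O(n^{-1})$.

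**Example 2.** Difference of exponential means. An increasing transformation $\varphi(\psi)$ replaces $\gamma$ by $\gamma+3\sigma\varphi''/\varphi'$. It can remove the skewness everywhere only if $\gamma/\sigma$ is free of $\lambda$. Consider pairs of independent exponential variables with means $\mu_1,\mu_2$, and let $\psi=\mu_1-\mu_2$. Then $\gamma/\sigma=2(\mu_1^3-\mu_2^3)/(\mu_1^2+\mu_2^2)^2$, which is not a function of $\psi$ alone. No interest respecting reparameterization avoids the loss.

## 4 Symmetry and normality

### 4.1 Symmetry about the true value

Median centering balances the two tails of $Z$ at zero. Balance at every distance is measured by
$$
\alpha_n(\theta)=\sup_{z\ge0}|\mathrm P_\theta(Z>z)-\mathrm P_\theta(Z<-z)|.
$$
Here the cost depends on the accuracy required.

*Let $a>1/2$. If $\alpha_n=O(n^{-a})$ uniformly on a neighbourhood $B$ of $\theta_0$, then*
$$
\liminf_{n\to\infty}\ \sup_{\theta\in B}\frac{d_n(\theta)}{(n\log n)^{1/2}}\ \ge\ (2a-1)^{1/2}|\gamma(\theta_0)|. \tag{5}
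$$
*Conversely, under Condition 2, for every $\delta>0$ there is a sequence of estimators such that, uniformly on $\Theta_0$ and for large $n$,*
$$
\alpha_n(\theta)=O(n^{-a}),\qquad d_n(\theta)\le\{(2a-1)^{1/2}|\gamma(\theta)|+\delta\}(n\log n)^{1/2}. \tag{6}
$$

Third-order accuracy corresponds to $a=3/2$. The logarithm appears because the skewness term of the characteristic function must be cancelled up to frequency $\{(2a-1)\log n\}^{1/2}$. Beyond that frequency the normal factor already makes it small enough.

### 4.2 Normal approximation at every point

Third-order median unbiasedness says that a centred normal approximation to $Z$ has error $O(n^{-3/2})$ at zero. We now ask for a given accuracy on the whole line, allowing an inflated variance:
$$
\sup_z\big|\mathrm P_\theta(Z\le z)-\Phi\{z/s_n(\theta)\}\big|=O(n^{-a}),\qquad s_n^2(\theta)=1+n^{-1/3}\{v(\theta)+o(1)\}. \tag{7}
$$
The choice $v=0$ includes the usual asymptotic variance and its usual refinements. For $a>1/3$, truncating $Z$ at $\pm\log n$ shows that (7) implies $d_n\ge\{v+o(1)\}n^{2/3}$.

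Let $\mathcal M_{v,c}$ be the linear functional on polynomials defined by
$$
\sum_{k\ge0}\mathcal M_{v,c}(x^k)\frac{s^k}{k!}=\exp(vs^2/2+cs^3/6).
$$
It gives the moments that a distribution would have if its only nonzero cumulants were the second, $v$, and the third, $c$. Let $M_m(v,c)$ be the Hankel matrix with entries $\mathcal M_{v,c}(x^{j+k})$, $0\le j,k\le m$. For $m\ge2$, let $c_m$ be the smallest positive zero of $\Delta_m(c)=\det M_m(1,c)$. We show in the Appendix that $c_m$ exists, that it tends to zero as $m\to\infty$, and that
$$
M_m(v,c)\text{ is nonnegative definite}\iff v\ge(|c|/c_m)^{2/3}, \tag{8}
$$
with positive definiteness when the inequality is strict.

*Let $m\ge2$ and $a>m/3$. If (7) holds uniformly on a neighbourhood of $\theta_0$, with $v$ continuous, then*
$$
v(\theta_0)\ge\{|\gamma(\theta_0)|/c_m\}^{2/3}. \tag{9}
$$
*Conversely, assume Condition 2, and let $v$ be smooth with $v>(|\gamma|/c_m)^{2/3}$ on $\Theta_1$. There is a sequence of estimators such that, uniformly on $\Theta_0$,*
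$$
\sup_z\Big|\mathrm P_\theta(Z\le z)-\Phi\Big\{\frac{z}{(1+n^{-1/3}v)^{1/2}}\Big\}\Big|=O(n^{-(m+1)/3}),\qquad d_n=vn^{2/3}+O(n^{1/2}). \tag{10}
$$

The cost of (7) is thus $(|\gamma|n/c_m)^{2/3}$ observations throughout the range $m/3<a\le(m+1)/3$. When $\gamma\ne0$, no fixed $v$ serves for all orders of accuracy.

The values of $\mathcal M_{1,c}(x^k)$ for $k=0,\ldots,8$ are $1$, $0$, $1$, $c$, $3$, $10c$, $15+10c^2$, $105c$ and $105+280c^2$. They give
$$
\Delta_2=2-c^2,\qquad \Delta_3=3(4-8c^2-3c^4),\qquad \Delta_4=36(8-40c^2-45c^6),
$$
so that $c_m^{-2/3}\approx0.794$, $1.324$ and $1.733$ for $m=2,3,4$. The case $m=2$ is Pearson's inequality between skewness and kurtosis. Third-order accuracy corresponds to $m=4$.

**Example 3.** Normal distribution (continued). For the standard deviation, $\gamma=2^{-1/2}$. Table 1 compares the costs for the variance and the standard deviation. The entries are leading asymptotic terms.

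*Table 1. Deficiency needed for accuracy $O(n^{-3/2})$*

| Requirement | General | Normal variance | Normal standard deviation |
|---|---|---|---|
| Median centering | $O(1)$ | $O(1)$ | $O(1)$ |
| Mean and median centering | $0.821\lvert\gamma\rvert n^{1/2}$ | $2.32\,n^{1/2}$ | $0.58\,n^{1/2}$ |
| Symmetry | $\lvert\gamma\rvert(2n\log n)^{1/2}$ | $4(n\log n)^{1/2}$ | $(n\log n)^{1/2}$ |
| Normality, as in (7) | $1.733\lvert\gamma\rvert^{2/3}n^{2/3}$ | $3.47\,n^{2/3}$ | $1.38\,n^{2/3}$ |

The estimators in (4), (6) and (10) add noise to $\hat\psi$, need not be equivariant, and may leave the range of $\psi$. Their purpose is to show that the lower bounds cannot be improved.

## Appendix

We write $\tilde O(r_n)$ for $O\{r_n(\log n)^C\}$ with some constant $C$, and call a quantity negligible if it is $O(n^{-K})$ for every $K$. Throughout,
$$
\epsilon=n^{-1/6},\qquad\tau=(\log n)^2,\qquad u=n^{1/2}(\hat\theta-\theta),\qquad D=n^{1/2}(T-\hat\psi),
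$$
so that $X=u_1+D$. Values at $\theta_0$ are denoted by $\sigma_0,\kappa_0,\gamma_0$. The lower bounds are proved first.

### A posterior expansion

It suffices to take $B$ to be a small closed ball centred at $\theta_0$. Draw $\theta$ from the density proportional to $\exp(-\tau|\theta-\theta_0|^2/2)$ on $B$. The symbol $E$ without a subscript includes averaging over this prior. Conditional expectation given the data and any auxiliary randomization is denoted by $E_y$; it leaves $D$ fixed.

For the lower bounds, $\hat\theta$ maximizes $\ell$ over $B$. Let $J=-n^{-1}\partial^2\ell(\hat\theta)$, let $\xi$ be the first column of $J^{-1}$, and put $\hat\sigma^2=\xi_1$. For a large integer $K_1$ and suitable constants $c,C>0$, let $G$ be the event, determined by the data, that:

1. on $B$, the Hessian of $\ell/n$ is at most $-cI$, and its derivatives of orders $3,\ldots,K_1$ are bounded by $C$;
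2. $|\hat\theta-\theta_0|\le2(\log n)^{-1/4}$;
3. the second and third derivatives of $\ell/n$ at $\hat\theta$ are within $n^{-2/5}$ of $-i_{rs}(\hat\theta)$ and $\nu_{rst}(\hat\theta)$.

The complement of $G$ has negligible probability. Indeed, by Condition 1 and the inequalities of Rosenthal and Markov, outside an event of negligible probability the sample averages of the derivatives at the true $\theta$, and of their envelopes, are within $n^{-4/9}$ of their expectations. This gives the first property if $B$ is small. Strong concavity then gives $|\hat\theta-\theta|=O(n^{-4/9})$, and hence the third property. The second follows because $|\theta-\theta_0|>(\log n)^{-1/4}$ has negligible prior probability.

Outside the same event, $\hat\theta-\theta=i^{-1}U/n+O(n^{-8/9})$. By Taylor expansion, $\hat\sigma^2/\sigma^2(\hat\theta)-1$ is then a sample average with mean zero given $\theta$, plus $O(n^{-8/9})$. Therefore
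$$
E\{\hat\sigma^2/\sigma^2(\hat\theta);G\}=1+O(n^{-8/9}). \tag{A1}
$$

All conditional statements below are uniform on $G$. The posterior density of $u$ is proportional to $\exp\{-u^{\mathrm T}Ju/2+S(u)\}$, with $S(0)=0$. By concavity, this expression is at most $e^{-c|u|^2/4}$ for $|u|>\log n$, so that region is negligible. For $|u|\le\log n$,
$$
S(u)=n^{-1/2}\eta^{\mathrm T}u-\frac{\tau|u|^2}{2n}+\sum_{k=3}^{K_1-1}n^{1-k/2}S_k(u)+\tilde O(n^{1-K_1/2}).
$$
Here $\eta=\tau(\hat\theta-\theta_0)$, each $S_k$ is homogeneous of degree $k$ with bounded coefficients, and $S_3(u)=-\{\nu_{rst}(\theta_0)+o(1)\}u_ru_su_t/6$.

Given $K$, take $K_1$ large and expand the exponential. The posterior density equals
$$
\phi_p(u;J^{-1})\big[1+n^{-1/2}\{\eta^{\mathrm T}u+S_3(u)\}+R(u)\big], \tag{A2}
$$
up to an error whose absolute integral against $1+|u|^4$ is $O(n^{-K})$. The polynomial $R$ has bounded degree and coefficients $\tilde O(n^{-1})$.

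Differentiation gives $\partial_t\sigma^2=(\nu_{rst}+\nu_{t,rs})i^{r\psi}i^{s\psi}$. With the third Bartlett identity and (1), this yields
$$
S_3(\xi)+\tfrac12\xi^{\mathrm T}\nabla\sigma^2(\hat\theta)=\kappa_0/6+o(1). \tag{A3}
$$

We also need a weighted posterior characteristic function. For any fixed $C'$ and $|t|\le C'(\log n)^{1/2}$,
$$
\Omega(t)=E_y\big\{e^{\sigma^2(\theta)t^2/2+\mathrm itu_1}\big\}=\sum_{r\ge0}\beta_r(\mathrm it)^r+O(n^{-K}). \tag{A4}
$$
The sum has a bounded number of terms, the $\beta_r$ are real functions of the data, and $\beta_0=1$. Moreover,
$$
\beta_r=O(n^{-2/5})\quad(r\ge1),\qquad \beta_r=O(n^{-4/5})\quad(r\ge4), \tag{A5}
$$
$$
\beta_r=O(\epsilon^r)\quad(r\ge0),\qquad \epsilon^{-r}\beta_r\to\mathcal M_{0,\kappa_0}(x^r)/r!\quad(r\le K). \tag{A6}
$$

To see this, take out the factor $e^{\hat\sigma^2t^2/2}$, which is at most a fixed power of $n$. Replace
$$
S(u)+t^2\{\sigma^2(\hat\theta-n^{-1/2}u)-\hat\sigma^2\}/2 \tag{A7}
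$$
by a Taylor polynomial of high degree. It is $\tilde O(n^{-2/5})$ for $|u|\le\log n$, so its exponential series may be truncated after a large fixed number of terms. For any polynomial $P$,
$$
\int e^{\hat\sigma^2t^2/2+\mathrm itu_1}P(u)\phi_p(u;J^{-1})\,du=\int P(u+\mathrm it\xi)\phi_p(u;J^{-1})\,du.
$$
Dividing by the normalizing constant, which is $1+\tilde O(n^{-1})$, gives (A4).

A monomial of total degree $k$ in $(u,t)$ contributes only to those $\beta_r$ with $r\le k$. In (A7) its coefficient is $\tilde O(n^{-1/2})$ for $k=1$, $O(n^{-2/5})$ for $k=2$, and $O(n^{1-k/2})$ for $k\ge3$. This proves (A5). All these coefficients are $O(\epsilon^k)$, and they are $o(\epsilon^k)$ unless $k=3$. Thus only products of cubic monomials of total degree $r$ contribute to the limit of $\epsilon^{-r}\beta_r$. Their contribution is found by setting $u=s\xi$ and $t^2=-s^2$. By (A3), the cubic part of (A7) then becomes $\{\kappa_0/6+o(1)\}(\epsilon s)^3$, which proves (A6).

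### Proof of (3)

Let $V=D/\hat\sigma$ on $G$, and $V=0$ elsewhere. The term of order $n^{-1/2}$ in (A2) is odd, so expansion of $\sigma(\theta)$ about $\hat\theta$ gives
$$
E_y(Z^2)=\hat\sigma^2/\sigma^2(\hat\theta)+\tilde O(n^{-1})+\tilde O(n^{-1/2})|V|+\{1+o(1)\}V^2.
$$
The third term is at most $V^2/\log n+\tilde O(n^{-1})$ in absolute value. By (A1),
$$
E(Z^2)-1\ge\{1-o(1)\}E(V^2)-O(n^{-8/9}). \tag{A8}
$$
We may work along a subsequence on which the supremum in (3) is bounded above. Then $E(Z^2)=O(1)$ and $E(V^2)=O(n^{-1/2})$.

Put $h(z)=z+(2\pi)^{1/2}\{1(z\le0)-1/2\}$. Direct integration gives
$$
\int h\phi=\int zh\phi=0,\qquad\int z^3h\phi=1,\qquad\int h(z+x)\phi(z)\,dz=H(x).
$$
Under $N_p(0,J^{-1})$, the conditional mean of $\eta^{\mathrm T}u+S_3(u)$ given $u_1/\hat\sigma=z$ is an odd cubic in $z$, with leading coefficient $S_3(\xi)/\hat\sigma^3$. Hence
$$
E_yh(u_1/\hat\sigma)=n^{-1/2}S_3(\xi)/\hat\sigma^3+\tilde O(n^{-1}).
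$$
Also,
$$
E_y[u_1\{1/\sigma(\theta)-1/\hat\sigma\}]=n^{-1/2}\xi^{\mathrm T}\nabla\sigma^2(\hat\theta)/(2\hat\sigma^3)+o(n^{-1/2}).
$$
By (A3), their sum is $E_yh\{u_1/\sigma(\theta)\}=n^{-1/2}\{\gamma_0/6+o(1)\}$.

Integrating the marginal of (A2) between $0$ and $-V$ gives
$$
E_y[h(Z)-h\{u_1/\sigma(\theta)\}]=H(V)+O(n^{-2/5})|V|+O(n^{-K}).
$$
Here $|H(V)|\le V^2/C_*$ and $E|V|=O(n^{-1/4})$. The complement of $G$ contributes negligibly to $Eh(Z)$, by the Cauchy–Schwarz inequality. Thus
$$
C_*|Eh(Z)|\ge C_*|\gamma_0|n^{-1/2}/6-E(V^2)-o(n^{-1/2}).
$$
Add this to (A8). The result follows because the supremum in (3) is at least $n^{1/2}\{E(Z^2)-1+C_*|Eh(Z)|\}$. ∎

### Proof of (5)

Work along a subsequence on which the supremum in (5) is bounded above. By (A8), $E(|D|;G)=\tilde O(n^{-1/4})$.

Let $\bar\sigma=\max_B\sigma$, choose $\rho>0$ with $\bar\sigma^2\rho^2<2a-1$, and put $t_0=\rho(\log n)^{1/2}$. With $\zeta$ a smooth even probability density supported on $[-1,1]$, define the odd function
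$$
f_\theta(x)=\int\zeta''(t-t_0)\,e^{\sigma^2(\theta)t^2/2}\sin(tx)\,dt.
$$
Two integrations by parts give $|f_\theta'(x)|\le n^{\bar\sigma^2\rho^2/2+o(1)}/(1+x^2)$. Therefore, uniformly on $B$,
$$
E_\theta f_\theta(X)=\int_0^\infty f_\theta'(x)\{\mathrm P_\theta(X>x)-\mathrm P_\theta(X<-x)\}\,dx=o(n^{-1/2}). \tag{A9}
$$

On $G$,
$$
E_y\{e^{\sigma^2(\theta)t^2/2}\sin(tX)\}=\sin(tD)+\operatorname{Im}\Omega(t)+\operatorname{Im}[(e^{\mathrm itD}-1)\{\Omega(t)-1\}].
$$
For $|t-t_0|\le1$, (A5) shows that the last term is $\tilde O(n^{-2/5})|D|$, and that $\operatorname{Im}\Omega(t)=\beta_1t-\beta_3t^3+\tilde O(n^{-4/5})$. Take expectations, multiply by $\zeta''(t-t_0)$ and integrate twice by parts. The linear term disappears, and (A9) becomes
$$
\int\zeta(t-t_0)E\{D^2\sin(tD);G\}\,dt+6t_0E(\beta_3;G)=o(n^{-1/2}).
$$
By (A6), $E(D^2;G)\ge\{|\kappa_0|-o(1)\}t_0n^{-1/2}$. Then (A8) shows that the left side of (5) is at least $\rho\sigma_0|\gamma_0|$. Let $\rho$ increase to $(2a-1)^{1/2}/\bar\sigma$, and shrink the ball so that $\bar\sigma\to\sigma_0$. ∎

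### Proof of (8)

For a polynomial $P$ and $w>0$,
$$
\mathcal M_{v+w,c}(P^2)=\int\mathcal M_{v,c}\{P(\cdot+w^{1/2}z)^2\}\,\phi(z)\,dz.
$$
Suppose that $M_m(v,c)$ is nonnegative definite and that $P\ne0$ has degree at most $m$. The first factor of the integrand is then a nonnegative polynomial in $z$ with positive leading coefficient. Hence $M_m(v+w,c)$ is positive definite.

Rescaling $x$ by $r\ne0$ replaces $(v,c)$ by $(r^2v,r^3c)$ and preserves definiteness. It follows that nonnegative definiteness of $M_m(1,c)$ implies positive definiteness of $M_m(1,c')$ for $|c'|<|c|$. The set on which $M_m(1,c)$ is positive definite is open and contains zero, and it is bounded because $\Delta_2=2-c^2$. It is therefore an interval $(-c_m,c_m)$, where $c_m$ is the first positive zero of $\Delta_m$. Nonnegative definiteness holds exactly on its closure.

Scaling gives (8) for $v>0$. For $v=0$, the preceding argument with $w\downarrow0$ forces $c=0$, while $v<0$ gives a negative diagonal entry.

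Finally, $c_m$ is nonincreasing. If its limit $c$ were positive, every $M_m(1,c)$ would be nonnegative definite. By Hamburger's theorem, some distribution would then have cumulant generating function $s^2/2+cs^3/6$. This is impossible, since that function is not convex. ∎

### Proof of (9)

Put $w_n(\theta)=\sigma^2(s_n^2-1)/\epsilon^2$. This is bounded on $B$ and tends in prior probability to $w_0=\sigma_0^2v(\theta_0)$.

Integration by parts on $|x|\le\log n$ turns (7) into
$$
E_\theta(e^{\mathrm itX})=e^{-\sigma^2s_n^2t^2/2}+O(n^{-a}\log n),\qquad|t|\le2m.
$$
The error is $o(\epsilon^{2m})$. Multiply by $e^{\sigma^2t^2/2}$ and average over the prior, to obtain
$$
E\{e^{\mathrm itD}\Omega(t);G\}=E(e^{-\epsilon^2w_nt^2/2})+o(\epsilon^{2m}),\qquad|t|\le2m. \tag{A10}
$$
Since $\Omega(t)\to1$, this implies that $D\to0$ in probability.

For $k\le2m$, the function $f_k(x)=\sin^kx$ is a linear combination of the $e^{\mathrm itx}$ with integer $|t|\le2m$. Take the same combination in (A10), and use (A4) with $K\ge2m$. Since $f_k(x)=x^k+O(x^{k+2})$,
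$$
\begin{aligned}
\sum_rE\{\beta_rf_k^{(r)}(D);G\}&=\sum_{j\ge0}\frac{f_k^{(2j)}(0)}{j!}E\{(\epsilon^2w_n/2)^j\}+o(\epsilon^{2m})\\
&=\epsilon^k\{\mathcal M_{w_0,0}(x^k)+o(1)\}.
\end{aligned} \tag{A11}
$$

Let $W=\epsilon^{-1}\sin D$ on $G$, and $W=0$ elsewhere. Differentiation gives constants $a_{krj}$ such that, on $G$,
$$
\epsilon^{-k}\beta_rf_k^{(r)}(D)=\epsilon^{-r}\beta_r\sum_{j=\max(k-r,0)}^ka_{krj}\,\epsilon^{r-k+j}\,W^j\cos^{k-j}D. \tag{A12}
$$
For $r\le k$, the coefficient with $j=k-r$ is $k!/(k-r)!$. Every other term carries a positive power of $\epsilon$.

Take $k=2m$. The term $r=0$ is $W^{2m}$, so (A6), (A11) and (A12) give
$$
\{1-O(\epsilon)\}E(W^{2m})\le C\sum_{j=0}^{2m-1}E|W|^j.
$$
By Hölder's inequality, $E(W^{2m})$ is bounded. Pass to a subsequence on which $E(W^k)\to\mu_k$ for $k\le2m$. The Hankel matrix $(\mu_{j+k})_{0\le j,k\le m}$ is nonnegative definite, as a limit of moment matrices.

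Powers of $W$ below $2m$ are uniformly integrable, and $\cos D\to1$ in probability. We may therefore divide (A11) by $\epsilon^k$ and pass to the limit, which gives
$$
\sum_{r=0}^k\binom kr\mathcal M_{0,\kappa_0}(x^r)\,\mu_{k-r}=\mathcal M_{w_0,0}(x^k),\qquad k\le2m.
$$
The unique solution of this triangular system is $\mu_k=\mathcal M_{w_0,-\kappa_0}(x^k)$. By (8), $w_0\ge(|\kappa_0|/c_m)^{2/3}$, which is (9). ∎

### An expansion for perturbed estimators

From now on Condition 2 holds. Probability statements are uniform on $\Theta_0$, and bounds on functions of $\theta$ are uniform on $\Theta_1$. Let $\|g\|_k$ be the largest absolute value on $\Theta_1$ of the derivatives of $g$ up to order $k$. For smooth $g$, uniformly in $x$,
$$
E_\theta\{g(\hat\theta)1(u_1\le x)\}=\sum_{j=0}^Kn^{-j/2}\sum_{r=0}^{3j}(A_{jr}g)(\theta)\,(-\partial_x)^r\Phi(x/\sigma)+O(n^{-K/2}\|g\|_{K+1}). \tag{A13}
$$
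The $A_{jr}$ are linear differential operators in $\theta$ with smooth coefficients, and
$$
A_{j,3j}\,g=\frac{(\kappa/6)^j}{j!}\,g,\qquad\sum_r(A_{jr}1)s^r=p_j(s),\qquad p_0=1. \tag{A14}
$$

To prove this, restrict $u$ to the cube $\max_r|u_r|\le\log n$, whose complement is negligible by (2), and expand $g(\theta+n^{-1/2}u)$ to order $K$. On the cube, a monomial $u^\alpha$ is a signed mixture of indicators of rectangles, with total weight $\tilde O(1)$. We may thus integrate it using (2), taken to order $K+1$. The $u_1$ marginal of $u^\alpha P_j\phi_p$ is a combination of derivatives of the $N(0,\sigma^2)$ density of order at most $|\alpha|+3j$. It carries the factor $n^{-(|\alpha|+j)/2}$. This gives (A13), and (A14) follows because order $3(|\alpha|+j)$ is reached only when $\alpha=0$.

Now let $T=\hat\psi+n^{-1/2}D$, where, given the data, $D$ is drawn from a distribution $Q_{\hat\theta}$ depending on $n$. Suppose that $Q_\theta$ has density $w(x;\theta)$ with respect to a measure free of $\theta$, and that $(1+x^2)\|w(x;\cdot)\|_k$ has integral $\tilde O(1)$ for each $k$. Define
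$$
\mathcal A=\sum_{j=0}^Kn^{-j/2}\sum_{r=0}^{3j}A_{jr}(-\partial_x)^r.
$$
Apply (A13) to $w(x;\cdot)$ and integrate over $x$. Both the distribution function and the mean of $X$ agree, up to $\tilde O(n^{-K/2})$, with those of the signed measure
$$
N(0,\sigma^2)*\mathcal AQ_\theta, \tag{A15}
$$
which has total mass one. For the mean we also use $E_\theta u_1=\sum_jn^{-j/2}p_j'(0)+O(n^{-K/2})$, which follows from (2) because $|u|=O(n^{1/2})$.

Similarly, $E_\theta u_1^2=\sigma^2+O(n^{-1})$. If $m_1(\theta)$ and $m_2(\theta)$ are the first two moments of $Q_\theta$, then
$$
E_\theta(X^2)=\sigma^2+m_2(\theta)+O\{n^{-1}+n^{-1/2}(\|m_1\|_1+\|m_2\|_1)\}. \tag{A16}
$$

### Proof of (4) and (6)

*The common construction.* Fix $\delta>0$. Choose an even Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]$, with $\int|\chi|\le1+\delta$. A smoothed de la Vallée Poussin kernel will do. Its transform is the convolution of the indicator of $[-R-2,R+2]$, the uniform density on $[-R,R]$ and $\zeta$. The Cauchy–Schwarz inequality and Plancherel's identity give $\int|\chi|\le(1+2/R)^{1/2}$. Put $\chi_n(x)=\tau\chi(\tau x)$ and $\omega(x)=(1+x^2)^{-2}$.

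Say that a function of $(x,\theta)$ has size $r_n$ if it and each of its $\theta$ derivatives are bounded by $\tilde O(r_n)\omega(x)$. Every derivative of $\chi_n$ has size one. Convolution with such a derivative preserves size, since $\omega(x-z)\le4\omega(x)(1+z^2)^2$.

Given an odd function $q_0$ of size one, define the even function
$$
\bar q=(q_0^2+\omega^2/\tau^2)^{1/2}.
$$
It has size one, and $\bar q-|q_0|\ge\omega/(\log n)^C$ for some $C$. Hence, for any odd $q_1$ of size $n^{-1/2}$ and large $n$,
$$
Q_\theta=\Big(1-n^{-1/2}\int\bar q\Big)\delta_0+n^{-1/2}(\bar q+q_0+q_1)\,dx
$$
is a probability distribution, where $\delta_0$ is the unit mass at zero. By (A16),
$$
d_n\le n^{1/2}\Big\{\sigma^{-2}\int x^2|q_0|\,dx+o(1)\Big\}. \tag{A17}
$$
Furthermore,
$$
\mathcal AQ_\theta=\delta_0+n^{-1/2}\Big\{p_1(-\partial_x)\delta_0+\bar q-\delta_0\!\int\bar q+q_0+q_1+\mathcal R(q_1)\Big\}, \tag{A18}
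$$
where
$$
\mathcal R(q)=\sum_{j=2}^Kn^{-(j-1)/2}p_j(-\partial_x)\delta_0+(\mathcal A-I)\Big(\bar q-\delta_0\!\int\bar q+q_0+q\Big).
$$
We choose $q_0$ to cancel the leading error and $q_1$ to cancel the remainder.

*Centering.* The measure (A15) has mean zero and gives mass $1/2$ to each half-line if $\mathcal AQ_\theta$ annihilates $x$ and $\Phi(x/\sigma)-1/2$. Equivalently, it must annihilate
$$
F(x)=\big(x,\ H(x/\sigma)\big).
$$
Even terms in (A18) do so automatically. Since $H(x)=x^3/6+O(x^5)$, the pairing of $p_1(-\partial_x)\delta_0$ with $F$ is $(b,\gamma/6)$.

Choose a smooth odd $g$, supported near $\pm x_*$, with $\int Hg=1$ and $\int x^2|g|\le C_*+\delta$. The functions $g_1=\sigma^{-1}g(x/\sigma)$ and $g_2=-\chi_n'$ satisfy
$$
\int Fg_1=\Big(\sigma\int xg,\ 1\Big),\qquad\int Fg_2=\big(1,\ O(\tau^{-2})\big),
$$
where the last bound also holds for $\theta$ derivatives. This matrix has an inverse with bounded derivatives.

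Let $q_0$ be the combination of $g_1$ and $g_2$ with $\int Fq_0=-(b,\gamma/6)$. Its coefficients are $-\gamma/6+o(1)$ and $O(1)$. Since $\int x^2|g_2|=O(\tau^{-1})$, (A17) gives
$$
d_n\le n^{1/2}\{(C_*+\delta)|\gamma|/6+o(1)\}.
$$

Starting from $q^{(0)}=0$, let $q^{(l+1)}$ be the combination of $g_1$ and $g_2$ whose pairing with $F$ is minus that of $\mathcal R(q^{(l)})$. Every term of $\mathcal R$ carries a factor $n^{-1/2}$, and all derivatives of $F$ grow at most linearly in $x$. By induction, $q^{(l+1)}-q^{(l)}$ has size $n^{-(l+1)/2}$. With $q_1=q^{(K)}$, the pairing of (A18) with $F$ is $O(n^{-K/2})$. As $K$ and $\delta$ are arbitrary, (4) follows.

*Symmetry.* We first construct an odd Schwartz function $g$ such that, for some constant $c$,
$$
\int\sin(tx)g(x)\,dx=t^3/6+ct\quad(|t|\le1),\qquad\int x^2|g|\le(1+\delta)^3. \tag{A19}
$$
We use the triangular wave from the classical proof of Bernstein's inequality (Boas, 1954, Ch. 11). The wave of period $4(1+\delta)$ that equals $t$ for $|t|\le1+\delta$ has frequencies $x_j=(2j+1)\pi/\{2(1+\delta)\}$, $j\ge0$. Its sine coefficients are $8(1+\delta)(-1)^j/\{\pi(2j+1)\}^2$, with absolute sum $1+\delta$.

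Convolve the wave with a smooth even probability density on $[-\delta,\delta]$. The result, $\sum_ja_j\sin(x_jt)$, still equals $t$ on $[-1,1]$. Its coefficients decrease faster than any power, and $\sum|a_j|\le1+\delta$. Let $g$ be the convolution of
$$
-\tfrac12\sum_ja_jx_j^{-2}(\delta_{x_j}-\delta_{-x_j})
$$
with $R\chi(Rx)$, where $R\ge1$. The sine transform of $g$ is odd and has second derivative $t$ on $[-1,1]$. Also $\int x^2|g|\le(1+\delta)^2+O(R^{-2})$. Thus (A19) holds for a large fixed $R$.

Take $K>2a$ and $L=(1+\delta)\{(2a-1)\log n\}^{1/2}$, and set
$$
q_0(x)=\gamma L^4\sigma^{-1}g(Lx/\sigma)-(b+c\gamma\sigma L^2)\chi_n'(x).
$$
This function has size one. For large $n$ and $|t|\le L/\sigma$, its sine transform is $\kappa t^3/6-bt=-\operatorname{Im}p_1(\mathrm it)$. Since $L^2/\tau\to0$, (A17) gives
$$
d_n\le n^{1/2}\{(1+\delta)^3|\gamma|L+o(1)\}.
$$

Starting from $q^{(0)}=0$, let $q^{(l+1)}$ be minus the odd part of $\chi_n*\mathcal R(q^{(l)})$. Moving the $x$ derivatives on to $\chi_n$ shows that $q^{(l+1)}-q^{(l)}$ has size $n^{-(l+1)/2}$. Take $q_1=q^{(K)}$, and let $I_n(t)$ be the imaginary part of the Fourier transform of (A18). Convolution with $\chi_n$ does not change a Fourier transform on $|t|\le\tau$, so
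$$
I_n(t)=O(n^{-K/2})|t|\quad(|t|\le L/\sigma),\qquad I_n(t)=\tilde O(n^{-1/2})(1+|t|)^{3K}\quad(t\in\mathbb R).
$$
By Fourier inversion, the difference between the masses that (A15) gives to $(x,\infty)$ and $(-\infty,-x)$ is
$$
\frac2\pi\int_0^\infty\cos(tx)\,e^{-\sigma^2t^2/2}\,\frac{I_n(t)}t\,dt.
$$
Hence $\alpha_n=\tilde O(n^{-K/2}+n^{-1/2}e^{-L^2/2})=O(n^{-a})$. As $\delta$ is arbitrary, (6) follows. ∎

### Proof of (10)

Let $\mu^0(\theta)$ have components $\mathcal M_{\sigma^2v,-\kappa}(x^k)$, $k=1,\ldots,2m+1$, and put $\mu_0=1$. By (8), the associated Hankel matrix of order $m+1$ is positive definite on $\Theta_1$.

Vectors with this property form an open set. By Gaussian quadrature, each is the moment vector of a distribution on $m+1$ points (Akhiezer, 1965, Ch. 1). Cover the compact set $\mu^0(\Theta_1)$ by the interiors of finitely many simplices with vertices in that open set, and collect the support points of the vertices. We obtain a finite set $\mathcal X$ such that $\mu^0(\Theta_1)$ is interior to the convex hull of $\{(x,\ldots,x^{2m+1}):x\in\mathcal X\}$.

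The exponential family on $\mathcal X$ with these sufficient statistics is smoothly parameterized by its mean, which ranges over the interior of that convex hull (Barndorff-Nielsen, 1978, Ch. 9). Every $\mu$ near $\mu^0(\Theta_1)$ is therefore the moment vector of a distribution on $\mathcal X$ whose probabilities are smooth in $\mu$.

Let $Q_\theta$ be the law of $\epsilon W$, where $W$ has this distribution for a vector $\mu(\theta)$ to be chosen with bounded derivatives. Take $K=m+1$ in (A15), and expand $\Phi\{(x-\epsilon W)/\sigma\}$ in powers of $\epsilon$. Since $n^{-1/2}=\epsilon^3$,
$$
\mathrm P_\theta(X\le x)=\sum_{l=0}^{2m+1}\epsilon^lB_l\,(-\partial_x)^l\Phi(x/\sigma)+O(\epsilon^{2m+2}),
$$
uniformly in $x$, where $B_0=1$ and
$$
B_l=\sum_{j=0}^K\ \sum_{r=0}^{\min(3j,l)}\epsilon^{3j-r}\,\frac{A_{jr}\mu_{l-r}}{(l-r)!}.
$$
The $N\{0,\sigma^2(1+\epsilon^2v)\}$ distribution function has the same expansion, with coefficients $B_l^*=\mathcal M_{\sigma^2v,0}(x^l)/l!$.

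By (A14),
$$
B_l=\sum_{3j+k=l}\frac{(\kappa/6)^j}{j!}\frac{\mu_k}{k!}+\epsilon\,\mathcal D_l(\mu),\qquad l=1,\ldots,2m+1,
$$
where $\mathcal D_l$ is an affine differential operator whose coefficients have bounded derivatives. Without the last term, the equations $B_l=B_l^*$ are triangular, with diagonal entries $1/l!$, and their solution is $\mu^0$.

Starting from $\mu^0$, solve the triangular system repeatedly, evaluating $\mathcal D_l$ at the previous solution. Each step reduces the residual by a factor $O(\epsilon)$, together with all its derivatives. After $2m+2$ steps we have $\mu=\mu^0+O(\epsilon)$, with bounded derivatives, and $B_l-B_l^*=O(\epsilon^{2m+2})$.

This proves the first part of (10), because $\epsilon^{2m+2}=n^{-(m+1)/3}$. Finally, (A16) gives $E_\theta(X^2)=\sigma^2(1+\epsilon^2v)+O(\epsilon^3)$, which is the second part. ∎
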